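\documentclass[onecolumn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\R{\mathbb{R}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\def\eps{\varepsilon}

\title{\LARGE\bf On self-triggered sampling of nonlinear control systems with unknown Lipschitz and stability constants.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a self-triggered sampler for uncertain, locally Lipschitz systems that uses no Lipschitz constant, Lyapunov function or decay estimate. It needs a target radius larger than the ultimate bound of the continuous-time loop, and the growth of the local Lipschitz constants up to an unknown factor. If the state cannot escape during a single hold, the sampler preserves global uniform ultimate boundedness, makes the samples converge to the target ball, and has a positive minimum inter-sampling time on bounded sets of initial states. With target radius zero it preserves local exponential stability of undisturbed loops. We also prove that no deterministic sampler gives the global guarantee without growth information, and that none which meets the target keeps a minimum inter-sampling time on all loops whose ultimate bound exceeds it.
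\end{abstract}

\section{Introduction}

Event-based and self-triggered sampling save communication and computation by updating the control input only when necessary~\cite{AB,Tab,AT}. An event-based scheme watches the state continuously. A self-triggered scheme must choose the next sampling instant in advance, and it normally relies on a model to do so.

Tiberi and Johansson~\cite{TJ} reduced this model to a few constants. Their main theorem~\cite[Theorem~5.1]{TJ} states that, for an exponentially stable continuous-time loop, the sampler
\begin{equation}\label{eq:TJ}
t_{k+1}=t_k+\frac1{\nu_1}\ln\Big(1+\frac{\nu_0}{\nu_2\|x(t_k)\|+\nu_3}\Big)
\end{equation}
gives uniform ultimate boundedness and a positive minimum inter-sampling time. The coefficients must satisfy a tuning inequality. It involves the Lipschitz constant, the overshoot, the disturbance gain and bound, and a perturbation level known to keep the state in the region of attraction. Outside the exponential case, the formula is rebuilt around the comparison functions of the particular system.

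Other robust designs also need quantitative information. Liu and Jiang~\cite{LJ} use an input-to-state gain with respect to the sampling error. Delimpaltadakis and Mazo~\cite{DM} use a known differential inclusion. Hertneck and Allg\"ower~\cite{HA} obtain input-to-state stability without a disturbance bound, from a known hybrid Lyapunov function. Sampling periods that adapt to an unknown plant were studied for linear systems in~\cite{Ow,IT}. The closest result we know is that of Ilchmann, Ke and Logemann~\cite{IKL}, who adapt the period of an exponentially stable linear loop so that the adaptation terminates and the state converges.

In this note we remove the tuning inequality and the constants that enter it. The sampler receives a target radius $b$ and a function describing the growth of the Lipschitz constants up to an unknown factor. One such function covers all polynomial systems. The results are as follows.
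\begin{enumerate}[(a)]
\item For exponentially stable loops with ultimate bound below $b$, the samples converge exponentially to the ball of radius $b$, with a minimum inter-sampling time, provided the state remains in a bounded region where the exponential estimate holds. Without disturbances one may take $b=0$, and the origin is then locally exponentially stable for every tuning (Theorem~\ref{thm:local}).
\item The same sampler works globally for every globally uniformly ultimately bounded loop that has the given growth and cannot escape within one hold. Exponential stability and robustness to measurement errors are not assumed. If $b$ exceeds the ultimate bound, the adaptation terminates. As the adaptation gain tends to zero, the final intervals become, up to a cap set by the user, at least as long as the maximum allowable interval of the unknown system on a ball containing the trajectory (Theorem~\ref{thm:global}).
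\item A family of growth classes admits a common deterministic sampler if and only if one function dominates all of them up to constants (Theorem~\ref{thm:limit}). A minimum inter-sampling time cannot also be guaranteed when $b$ is below the ultimate bound (Proposition~\ref{prop:radius}).
\end{enumerate}

Several ingredients are borrowed. Shortening the period until the adaptation stops comes from~\cite{Ow,IT,IKL}, the dead zone from $\lambda$-tracking~\cite{IR}, and the test against a decay bound that is relaxed after failures from switching adaptive control~\cite{FB}. The logarithmic formula is that of~\cite{TJ}. Shadowing of trajectories with rapidly decaying errors is classical, see~\cite{Ben}, and our planar counterexample is in the spirit of~\cite{TH}.

\section{Notation and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\B_r=\{x:\|x\|\le r\}$, $\R_0^+=[0,\infty)$ and $v_+=\max\{v,0\}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ and input-to-state stability (ISS) are as in~\cite{Kh}. A \emph{growth function} is a nondecreasing map $\Lambda:\R_0^+\to[1,\infty)$. A map $F(t,x,y)$ has \emph{Lipschitz constant $K$ on $\B_r$} if
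\[
\|F(t,x,y)-F(t,x',y')\|\le K(\|x-x'\|+\|y-y'\|)
\]
for all $t\ge0$ and $x,x',y,y'\in\B_r$. A system is \emph{globally uniformly ultimately bounded} (GUUB) if there is $B$ such that, for each $r$, the solutions starting in $\B_r$ have a common bound and lie in $\B_B$ after a common time. Finally, $J$ is the planar rotation by $\pi/2$.

\section{System architecture}

The plant is $\dot x=f(\eta,x,u,w)$ with $x\in\R^n$, and $\kappa$ is a given state feedback. The parameter $\eta(\cdot)$ and the disturbance $w(\cdot)$ range over an arbitrary family of signals. Each pair defines a map
\[
F(t,x,y)=f(\eta(t),x,\kappa(y),w(t)),
\]
and the family of these maps is called a \emph{loop}. All hypotheses and constants are uniform over the family. We assume throughout that $F$ is measurable in $t$, that $F(t,0,0)$ is bounded, and that $F$ has a Lipschitz constant on each ball. The continuous-time closed loop is
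\begin{equation}\label{eq:ct}
\dot\xi=F(t,\xi,\xi),
\end{equation}
and the sampled-data system is
\begin{equation}\label{eq:sd}
\dot x=F(t,x,x_k),\qquad t\in[t_k,t_{k+1}),
\end{equation}
where $t_0=0$ and $x_k=x(t_k)$. We put $r_k=\|x_k\|$ and $h_k=t_{k+1}-t_k$.

A \emph{sampler} is a deterministic rule that computes $h_k\in(0,\infty)$ from $x_0,\dots,x_k$. The resulting maximal solution of~\eqref{eq:sd} is a \emph{run}. It is \emph{complete} if it exists on every sampling interval and $t_k\to\infty$. We look for one sampler that transfers the stability of~\eqref{eq:ct} to~\eqref{eq:sd} for as many loops as possible.

\section{Motivating example}\label{sec:example}

Consider a planar integrator whose actuator is misaligned by an unknown constant angle:
\begin{equation}\label{eq:example}
\dot x=e^{J\eta}u,\qquad \kappa(x)=-x,\qquad 0<\eta<\pi/2 .
\end{equation}
For each $\eta$ the continuous-time loop satisfies $\|\xi(t)\|=e^{-t\cos\eta}\|\xi(0)\|$. Under sampling,
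\begin{equation}\label{eq:factor}
r_{k+1}^2=\big(1+h_k(h_k-2\cos\eta)\big)r_k^2 ,
\end{equation}
and the factor is at least $\sin^2\eta>0$.

Let $h_k=H(r_k)$ with $H$ positive and nonincreasing, as in~\eqref{eq:TJ}, and fix any $r>0$. If $2\cos\eta<H(r)$, the factor exceeds a constant larger than one whenever $r_k\le r$. Hence $\limsup r_k\ge r$ for all $x_0\ne0$. Every fixed tuning thus has an arbitrarily large ultimate bound on some of these loops, although all of them have overshoot one and the same Lipschitz constant.

\section{Robust self-triggered sampling without a tuning rule}

Fix a target radius $b\ge0$ and a growth function $\Lambda$. Fix also
\begin{itemize}
\item an adaptation gain $\mu>0$;
\item a nondecreasing $\psi:\R_0^+\to\R_0^+$ with $\psi(v)/v\to\infty$, for example $\psi(v)=v^2$;
\item a nonincreasing cap $H:\R_0^+\to(0,\infty)$, for example a constant or the interval in~\eqref{eq:TJ} with any positive coefficients.
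\end{itemize}
Put $\bar h=H(0)$. The sampler has two internal variables, with $\sigma_0=\theta_0=0$. At time $t_k$ it computes
\[
\rho_k=b+r_0e^{-t_k/(1+\sigma_k)},\qquad \Lambda_k=\Lambda(r_k+2).
\]
If $r_k\le\rho_k$, the index $k$ is \emph{quiet} and
\begin{equation}\label{eq:quiet}
h_k=\min\Big\{H(r_k),\frac1{\mu\sigma_k}\Big\},\qquad \sigma_{k+1}=\sigma_k,\qquad\theta_{k+1}=0,
\end{equation}
where $1/0=\infty$. Otherwise $k$ is an \emph{alarm} and
\begin{equation}\label{eq:alarm}
\begin{gathered}
h_k=\min\Big\{H(r_k),\frac1{\mu\sigma_k},\frac1{\Lambda_k}\ln\Big(1+\frac{e^{-\psi(\theta_k)}}{(1+r_k)^2}\Big)\Big\},\\
\sigma_{k+1}=\sigma_k+h_k,\qquad\theta_{k+1}=\theta_k+\Lambda_kh_k .
\end{gathered}
\end{equation}
The index $0$ is always quiet. The variable $\sigma_k$ is the total time spent in alarm, and it slowly sets the long-run sampling rate. The variable $\theta_k$ measures the current string of alarms. It shortens the intervals quickly and is reset when the string ends.

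\begin{lemma}\label{lem:count}
Every run of~\eqref{eq:quiet}--\eqref{eq:alarm} has the following properties.
\begin{enumerate}[(i)]
\item Let $S>0$. If $r_i\le R$ and $\sigma_i\le S$ for all $i\le k$, then these indices satisfy
\[
h_i\ge\underline h(R,S):=\min\Big\{H(R),\frac1{\mu S},\frac1{\Lambda(R+2)}\ln\Big(1+\frac{e^{-\psi(\Lambda(R+2)S)}}{(1+R)^2}\Big)\Big\},
\]
and at most $1+S/\underline h(R,S)$ of them are alarms.
\item If the run is bounded, it is complete.
\item If $j$ is the last quiet index not exceeding $k$, then $t_{k+1}-t_j\le\sigma_k+2\bar h$.
\end{enumerate}
\end{lemma}

All proofs are in the Appendix.

\subsection{Local analysis: exponentially stabilizable systems.}

We begin with a standard estimate, valid for any sampling sequence.

\begin{lemma}\label{lem:compare}
Let $F$ have Lipschitz constant $K>0$ on $\B_R$, and let $\|F(\cdot,0,0)\|\le Kd$. If $x$ stays in $\B_R$ on $[t_j,t]$, then
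\begin{equation}\label{eq:grow}
\|x(t)\|\le(r_j+d)e^{2K(t-t_j)}.
\end{equation}
Suppose also that the sampling intervals starting in $[t_j,t)$ have length at most $h$, and that the solution of~\eqref{eq:ct} with $\xi(t_j)=x_j$ stays in $\B_R$ on $[t_j,t]$. Then
\begin{equation}\label{eq:close}
\|x(t)-\xi(t)\|\le Kh(r_j+d)e^{4K(t-t_j)}.
\end{equation}
\end{lemma}

The constants $a,M,\lambda,K,q$ in the next result are not available to the sampler.

\begin{theorem}\label{thm:local}
Let $\D\subseteq\B_a$, $M\ge1$, $\lambda,K>0$ and $0\le q<1$. Assume that $F$ has Lipschitz constant $K$ on $\B_{Ma+b}$, that $\|F(\cdot,0,0)\|\le Kb$, and that the solutions of~\eqref{eq:ct} with $\xi(s)\in\D$ satisfy
\begin{equation}\label{eq:exp}
\|\xi(t)\|\le Me^{-\lambda(t-s)}\|\xi(s)\|+qb,\qquad t\ge s\ge0 .
\end{equation}
Then there are $C\ge1$ and $c,h_{\min},N>0$, depending only on $a,M,\lambda,K,q$ and on $\mu,H,\Lambda,\psi$, with the following property. On any interval $[0,\bar t]$ on which a run of~\eqref{eq:quiet}--\eqref{eq:alarm} stays in $\D$,
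\begin{enumerate}[(i)]
\item $\|x(t)\|\le C(b+r_0e^{-ct})$ and $h_k\ge h_{\min}$;
\item there are at most $N$ alarms, and every other index satisfies $r_k\le b+r_0e^{-ct_k}$.
\end{enumerate}
If $\B_{a'}\subseteq\D$ and $C(b+r_0)<a'$, the run is complete and stays in $\D$ forever. In particular, if $b=0$ and $\D$ is a neighbourhood of the origin, the origin is locally exponentially stable.
\end{theorem}

In~\cite{TJ} the last term of~\eqref{eq:exp} is $M_2\bar w$, where $\bar w$ bounds the disturbance. We may therefore take any $b>M_2\bar w$, or $b=0$ if $\bar w=0$. The purpose of the tuning inequality in~\cite{TJ} is to confine the state to the region of attraction. If $H$ is tuned so that intervals $h_k\le H(r_k)$ confine the state to $\D$, then Theorem~\ref{thm:local} applies for all time, and it strengthens ultimate boundedness to exponential convergence of the samples to $\B_b$. If no such tuning is known, the theorem still applies when $b+r_0$ is small.

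\subsection{Global analysis: ultimately bounded and asymptotically stabilizable systems.}

We now drop exponential stability and any a priori confinement. The quantities $L$, $E$ and $\beta$ below need only exist.

\begin{assumption}\label{as:growth}
There is $L\ge1$ such that $\|F(\cdot,0,0)\|\le L$ and $F$ has Lipschitz constant $L\Lambda(r)$ on $\B_r$ for each $r$.
\end{assumption}

\begin{assumption}\label{as:hold}
There is a nondecreasing $E:\R_0^+\to\R_0^+$ such that, for all $s$ and $y$, the solution of $\dot x=F(t,x,y)$, $x(s)=y$, exists and stays in $\B_{E(\|y\|)}$ on $[s,s+H(\|y\|)]$.
\end{assumption}

\begin{assumption}\label{as:guub}
There are $b^*\ge0$ and a function $\beta(r,t)$, nondecreasing in $r$ and nonincreasing to zero in $t$, such that all solutions of~\eqref{eq:ct} satisfy
\[
\|\xi(t)\|\le\beta(\|\xi(s)\|,t-s)+b^*,\qquad t\ge s\ge0 .
\]
\end{assumption}

Assumption~\ref{as:growth} holds with $\Lambda\equiv1$ for globally Lipschitz loops. It holds with $\Lambda(r)=e^r$ for all polynomial $f$ and $\kappa$ with bounded $\eta$ and $w$. Assumption~\ref{as:hold} excludes escape within one hold. It is automatic for globally Lipschitz loops. If $L$ happens to be known, the choice $1/H(r)=3L\Lambda(r+2)(1+r)$ enforces it with $E(r)=r+1$, by~\eqref{eq:speed} below. Assumption~\ref{as:guub} says that~\eqref{eq:ct} is GUUB. For an ISS loop with gain $\gamma$, one may take $b^*=\gamma(\bar w)$.

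The main difficulty is boundedness, because the stability margin of~\eqref{eq:ct} may deteriorate arbitrarily fast away from the origin. We show that, late in a string of alarms, the state lies exactly on a solution of~\eqref{eq:ct} that passed through a fixed ball. This gives the following bound.

\begin{proposition}\label{prop:excursion}
Under Assumptions~\ref{as:growth}--\ref{as:guub} there is a nondecreasing $\Phi:\R_0^+\to\R_0^+$, independent of $b$ and $\mu$, with the following property. If $j$ is the last quiet index not exceeding $k$ in a run of~\eqref{eq:quiet}--\eqref{eq:alarm}, then $\|x(t)\|\le\Phi(r_j)$ on $[t_j,t_{k+1}]$.
\end{proposition}

On a bounded set, fast sampling recovers the continuous-time ultimate bound, as is well known.

\begin{lemma}\label{lem:fast}
Under Assumption~\ref{as:guub}, for all $R\ge0$ and $\eps>0$ there are $h,T>0$ such that the following holds for any sampling sequence. If $t\ge t_m+T$, $x$ stays in $\B_R$ on $[t_m,t]$, and the intervals starting in $[t_m,t)$ have length at most $h$, then $\|x(t)\|\le b^*+\eps$.
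\end{lemma}

We measure conservativeness against the best bound on the intervals that full knowledge of the loop could provide.

\begin{definition}
A number $h>0$ is \emph{$R$-admissible with settling time $T>0$} if, for every sampling sequence, $r_k\le b$ holds whenever $t_k\ge t_j+T$, $h_j,\dots,h_{k-1}\le h$, and $x$ stays in $\B_R$ on $[t_j,t_k]$. The supremum $h^*(R)$ of the $R$-admissible numbers is the \emph{maximum allowable interval} on $\B_R$.
\end{definition}

\begin{theorem}\label{thm:global}
Let Assumptions~\ref{as:growth}--\ref{as:guub} hold, and use the sampler~\eqref{eq:quiet}--\eqref{eq:alarm} with any $b\ge0$ and $\mu>0$.
\begin{enumerate}[(i)]
\item Every run is complete and stays in $\B_{\Phi(b+r_0)}$. The sampled-data system is GUUB, and $\limsup_k r_k\le\max\{b,b^*\}$.
\item If $b>b^*$, then for each $r$ there are $c,h_{\min},N>0$ such that every run with $r_0\le r$ has $h_k\ge h_{\min}$ for all $k$ and at most $N$ alarms. Every other index satisfies $r_k\le b+r_0e^{-ct_k}$.
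\item Let $b>b^*$, $r_0\le r$ and $R=\Phi(b+r)$. Then $h^*(R)>0$. For every $R$-admissible $h$ with settling time $T$, all quiet indices satisfy
\begin{equation}\label{eq:optimal}
h_k\ge\min\Big\{H(r_k),\frac h{1+\mu h(T+2\bar h)}\Big\}.
\end{equation}
\end{enumerate}
\end{theorem}

Suppose that $b>b^*$ and $H$ is constant. By (ii) the sampling becomes periodic, with some period $h_\infty$. Since $R$ and $T$ do not depend on $\mu$, \eqref{eq:optimal} gives
\begin{equation}\label{eq:limit}
\liminf_{\mu\to0}h_\infty\ge\min\{\bar h,h^*(R)\}.
\end{equation}
The price of a small $\mu$ is a longer adaptation. The radius $b$ concerns the sampling instants; between them the state is bounded by $E(r_k)$.

When no disturbance bound is known, one can take $b=0$.

\begin{corollary}\label{cor:iss}
Let~\eqref{eq:ct} be ISS with respect to $w$ with gain $\gamma$, uniformly in $\eta$ and in the initial time. Suppose that Assumptions~\ref{as:growth} and~\ref{as:hold} hold for each bound on $\|w\|_\infty$, with $L$ and $E$ depending on that bound. Suppose also that, for some $K$, $\|F(\cdot,0,0)\|\le K\|w\|_\infty$ whenever $\|w\|_\infty\le1$. Then all runs of~\eqref{eq:quiet}--\eqref{eq:alarm} with $b=0$ and bounded $w$ are complete, and there are $\tilde\beta\in\mathcal{KL}$ and $\tilde\gamma\in\mathcal K_\infty$ such that
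\[
\|x(t)\|\le\tilde\beta(r_0,t)+\tilde\gamma(\|w\|_\infty),\qquad \limsup_k r_k\le\gamma(\|w\|_\infty).
\]
If the undisturbed loop is also uniformly locally exponentially stable, then the runs with $w=0$ and $r_0\le r$ converge exponentially and have a common positive minimum inter-sampling time.
\end{corollary}

\subsection{Necessity of the prior information.}

The results of this subsection concern arbitrary samplers. Let $\mathcal C(\Lambda)$ be the class of planar, time-invariant, undisturbed loops such that $\kappa(x)$ is the first coordinate of $x$, Assumption~\ref{as:growth} holds with $\Lambda$, Assumption~\ref{as:hold} holds for every constant $H$, and~\eqref{eq:ct} is globally asymptotically and locally exponentially stable. A sampler \emph{serves} a class if all its runs on all loops of the class are complete and bounded.

\begin{theorem}\label{thm:limit}
\begin{enumerate}[(i)]
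\item Let a sampler serve $\mathcal C(\Lambda)$. For integers $T\ge0$, let $\mathcal N(T)$ be the number of samples it takes in $[T,T+1]$ when it observes the ramp $x(t)=(5+t,0)$. Then $\mathcal N(T)$ is finite and
\[
\frac{\ln(1+\mathcal N(T))}{\int_0^T\Lambda(v)\,dv}\longrightarrow\infty\qquad(T\to\infty).
\]
\item Let $\mathcal G$ be a family of growth functions. One sampler serves all the classes $\mathcal C(\Lambda)$, $\Lambda\in\mathcal G$, if and only if there is a growth function $\Lambda^*$ with $\sup_r\Lambda(r)/\Lambda^*(r)<\infty$ for every $\Lambda\in\mathcal G$. In particular, no sampler serves all the classes $\mathcal C(\Lambda)$.
\end{enumerate}
\end{theorem}

For $\Lambda\equiv1$, part (i) says that the sampling rate along the ramp must grow faster than every exponential. With $\Lambda\equiv1$ and constant $H$, Lemma~\ref{lem:count}(i) gives $\ln(1+\mathcal N(T))\le\psi(T+1)+O(\ln T)$ for our sampler. Since $\psi(v)/v$ may diverge arbitrarily slowly, part (i) is sharp in this case.

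The last result shows that Theorem~\ref{thm:global}(ii) cannot be extended to $b<b^*$. It also shows that Corollary~\ref{cor:iss} cannot include a minimum inter-sampling time for all bounded disturbances.

\begin{proposition}\label{prop:radius}
Let $0\le b<b'$. Suppose that a sampler achieves $\limsup r_k\le b$ on every planar, undisturbed, linear time-varying loop with bounded coefficients for which~\eqref{eq:ct} is uniformly exponentially stable. Then $\inf_kh_k=0$ on some run of the system $\dot x=(J-I)x+w$, $\|w\|_\infty\le b'$, which satisfies Assumption~\ref{as:guub} with $b^*=b'$.
\end{proposition}

\section{Motivating example revisited}

Apply~\eqref{eq:quiet}--\eqref{eq:alarm} to~\eqref{eq:example} with $\Lambda\equiv1$ and $H\equiv2$. By~\eqref{eq:factor}, this cap alone destabilizes the system for every $\eta$. For each $\eta$ the three assumptions hold with $b^*=0$. With $b=0$, Corollary~\ref{cor:iss} gives exponential convergence from every initial state, with a positive minimum inter-sampling time.

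Now let $b>0$ and $x_0\ne0$. The run is bounded and eventually periodically sampled, so~\eqref{eq:factor} forces $h_\infty\le2\cos\eta$. On the other hand, $h_k\le h<2\cos\eta$ implies $r_{k+1}^2\le e^{-h_k(2\cos\eta-h)}r_k^2$, so every such $h$ is admissible. By~\eqref{eq:limit},
\[
\lim_{\mu\to0}h_\infty=2\cos\eta .
\]
The final period thus tends to the exact stability limit, although the sampler does not know $\eta$.

The rigid body treated in~\cite{TJ}, $\dot x_1=u_1$, $\dot x_2=u_2+w$, $\dot x_3=\eta x_1x_2$ (subscripts denote coordinates here), is triangular under a held input. With any polynomial feedback and any bounds on $\eta$ and $w$, it therefore satisfies Assumptions~\ref{as:growth} and~\ref{as:hold} with $\Lambda(r)=e^r$. Theorem~\ref{thm:global} applies, with one and the same sampler, to every range of $\eta$ and $w$ for which the continuous-time loop is GUUB.

\section{Conclusions}

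The tuning inequality of~\cite{TJ} can be replaced by two scalar recursions. For loops that cannot escape within one hold, a self-triggered implementation needs only a strict upper bound on the continuous-time ultimate bound and the order of growth of the Lipschitz constants. With slow adaptation, the long-run intervals are nearly as long as the cap and the maximum allowable interval permit.

The results assume exact measurements, and the target radius is guaranteed at the sampling instants. The minimum inter-sampling time depends on the loop and on the set of initial states, and it can be very small. Theorem~\ref{thm:limit} shows that very fast sampling during long transients is unavoidable at this level of generality. We have not decided whether a minimum inter-sampling time is attainable in the borderline case $b=b^*>0$.

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
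(i) By induction, $\theta_i\le\Lambda(R+2)\sigma_i$ for $i\le k$. The bound on $h_i$ follows by monotonicity. Each alarm $i<k$ contributes at least $\underline h(R,S)$ to $\sigma_k\le S$.

(ii) A bounded run exists on every sampling interval. If $t_k\le S$ for all $k$, then $\sigma_k\le t_k\le S$. By (i) the $h_k$ are then bounded below, a contradiction.

(iii) The indices strictly between $j$ and $k$ are alarms, so their intervals sum to at most $\sigma_k$. Also $h_j,h_k\le\bar h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $v(\tau)=d+\max_{[t_j,\tau]}\|x\|$. Then $\|\dot x(\tau)\|\le2Kv(\tau)$, so Gronwall's inequality gives $v(t)\le(r_j+d)e^{2K(t-t_j)}$. This proves~\eqref{eq:grow}. On each sampling interval, up to time $t$, we have $\|x-x_i\|\le2Khv(t)$. Hence
\[
\|\dot x-\dot\xi\|\le2K\|x-\xi\|+K\|x-x_i\|\le2K\|x-\xi\|+2K^2hv(t).
\]
It follows that $\|x(t)-\xi(t)\|\le Khv(t)e^{2K(t-t_j)}$, which gives~\eqref{eq:close}.
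\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
If $b=r_0=0$, the run is zero and all indices are quiet. We may thus assume $\rho_k>0$. Only times and sampling instants in $[0,\bar t]$ are considered. Since $\sigma_k$ is nondecreasing,
\begin{equation}\label{eq:rho}
\rho_j\le\rho_k\,e^{(t_k-t_j)/(1+\sigma_j)},\qquad j\le k .
\end{equation}

\emph{Step 1: a bound in terms of $\sigma_k$.} Let $j$ be the last quiet index not exceeding $k$, so that $r_j+b\le2\rho_j$. Lemma~\ref{lem:count}(iii), \eqref{eq:grow} with $d=b$, and~\eqref{eq:rho} give
\begin{equation}\label{eq:A}
\|x(t)\|\le A(\sigma_k)\rho_k\quad\text{for }t\in[t_k,t_{k+1}],\qquad A(\sigma):=2e^{(2K+1)(\sigma+2\bar h)}.
\end{equation}

\emph{Step 2: $\sigma_k$ is bounded.} Put $\eps=(1-q)/8$. Choose $T>0$ with $Me^{-\lambda T}\le\eps$, and put $T'=T+\bar h$. Choose $\sigma^*>0$ such that
\[
\frac{Ke^{4KT'}}{\mu\sigma^*}\le\eps,\qquad e^{T'/(1+\sigma^*)}\le2 .
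\]
Choose an integer $\ell\ge0$ with $2^{-\ell}A(\sigma^*+T')\le\eps$. We claim that
\[
\sigma_k\le S:=\sigma^*+\ell T'+2\bar h .
\]
We may assume that there is a first index $m$ with $\sigma_m\ge\sigma^*$. Then $\sigma_m\le\sigma^*+\bar h$, and $h_i\le1/(\mu\sigma^*)$ for $i\ge m$.

Let $t_k\ge t_m+T$, and now let $j$ be the last index with $t_j\le t_k-T$. Then $j\ge m$ and $T\le t_k-t_j\le T'$. The solution of~\eqref{eq:ct} from $x_j$ stays in $\B_{Ma+b}$, so~\eqref{eq:exp} and~\eqref{eq:close} yield
\[
r_k\le\eps r_j+qb+\eps(r_j+b).
\]
We have $b\le\rho_k$, and $\rho_j\le2\rho_k$ by~\eqref{eq:rho}. Hence $r_k/\rho_k\le4\eps r_j/\rho_j+1-7\eps$. The numbers $y_i=(r_i/\rho_i-1+\eps)_+$ therefore satisfy
\[
y_k\le4\eps y_j\le y_j/2 .
\]

If $t_m\le t_k<t_m+T$, then $\sigma_k\le\sigma^*+T'$, and~\eqref{eq:A} gives $y_k\le A(\sigma^*+T')$. By induction on $k$, this bound holds for all $k\ge m$. By induction on $p$, we get $y_k\le2^{-p}A(\sigma^*+T')$ whenever $t_k\ge t_m+pT'$. Every index with $t_k\ge t_m+\ell T'$ thus has $y_k\le\eps$, which means that it is quiet. So $\sigma_k\le\sigma_m+\ell T'+\bar h\le S$.

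\emph{Step 3: conclusion.} Put $c=1/(1+S)$, $C=A(S)e^{\bar h}$, $h_{\min}=\underline h(a,S)$ and $N=1+S/h_{\min}$. Then $\rho_k\le b+r_0e^{-ct_k}$, and (i) and (ii) follow from~\eqref{eq:A} and Lemma~\ref{lem:count}(i). If $\B_{a'}\subseteq\D$ and $C(b+r_0)<a'$, then (i) rules out a first time with $\|x(t)\|=a'$. The run stays in $\D$ and is complete by Lemma~\ref{lem:count}(ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excursion}]
By Assumption~\ref{as:hold} the run exists on every sampling interval. Let $i$ be an alarm. By~\eqref{eq:alarm},
\[
\theta_{i+1}-\theta_i=\Lambda_ih_i\le e^{-\psi(\theta_i)}(1+r_i)^{-2}\le1 .
\]
While $\|x-x_i\|\le1$, Assumption~\ref{as:growth} gives
\begin{equation}\label{eq:speed}
\|\dot x\|\le L+L\Lambda_i(2r_i+1)\le2L\Lambda_i(1+r_i).
\end{equation}
Put $\delta_i=2Le^{-\psi(\theta_i)}/(1+r_i)$. If $\delta_i<1$, a first-exit argument shows that
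\begin{equation}\label{eq:step}
\|x(t)-x_i\|\le2L\Lambda_ih_i(1+r_i)\le\delta_i,\qquad t\in[t_i,t_{i+1}].
\end{equation}
Fix $\eps\in(0,1]$. Since $\psi(v)/v\to\infty$, there is $\theta^*\ge1$ with
\[
2Le^{-\psi(\theta^*)}<1,\qquad 2L^2\int_{\theta^*}^\infty e^{2Lv-\psi(v-1)}\,dv<\eps .
\]
Let $m$ be the first index in $\{j+1,\dots,k\}$ with $\theta_m\ge\theta^*$, and let $m=k+1$ if there is none. As $\theta_{j+1}=0$, we have $\theta_m\le\theta^*+1$ in both cases.

\emph{Step 1: the interval $[t_j,t_m]$.} Put $E_0=E(\max\{r_j,2L\})$. We claim that
\[
1+\|x(t)\|\le(1+E_0)e^{2L\theta_{i+1}},\qquad t\in[t_i,t_{i+1}],\quad j\le i\le k .
\]
If $i=j$ or $r_i\le2L$, this follows from Assumption~\ref{as:hold}. Otherwise $i$ is an alarm with $\delta_i<1$. Then~\eqref{eq:step} gives $1+\|x(t)\|\le(1+r_i)e^{2L\Lambda_ih_i}$, and the claim follows by induction on $i$. Hence
\[
1+\|x(t)\|\le R_1:=(1+E_0)e^{2L(\theta^*+1)},\qquad t\in[t_j,t_m].
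\]

\emph{Step 2: the interval $[t_m,t_{k+1}]$, when $m\le k$.} For $m\le i\le k$ we have $\theta_i\ge\theta^*$, so~\eqref{eq:step} holds. Let $\theta(t)$ interpolate the values $\theta_i$ linearly. On $(t_i,t_{i+1})$ we have $\dot\theta=\Lambda_i$ and $\theta_i\ge\theta(t)-1$.

Fix $\tau\in[t_m,t_{k+1}]$. Solve~\eqref{eq:ct} \emph{backwards} in time from $\xi(\tau)=x(\tau)$, and put $\Delta=\|\xi-x\|$. While $\Delta\le1$, the points $x$, $\xi$ and $x_i$ lie in $\B_{r_i+2}$ on the $i$-th interval. Thus, almost everywhere,
\[
|\dot\Delta|\le L\Lambda_i(2\Delta+\delta_i)\le\dot\theta\,\big(2L\Delta+2L^2e^{-\psi(\theta-1)}\big).
\]
It follows that $-\frac d{dt}(\Delta e^{2L\theta})\le2L^2\dot\theta\,e^{2L\theta-\psi(\theta-1)}$. Let $s\ge t_m$ be such that $\xi$ exists and $\Delta\le1$ on $[s,\tau]$. Integrating and using $\Delta(\tau)=0$, we get
\[
\Delta(s)\le2L^2\int_{\theta(s)}^{\theta(\tau)}e^{2Lv-\psi(v-1)}\,dv<\eps\le1 .
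\]
So $\Delta$ never reaches $1$. The solution $\xi$ therefore extends back to $t_m$, and $\|\xi(t_m)\|\le r_m+\eps$. Assumption~\ref{as:guub} now gives
\begin{equation}\label{eq:shadow}
\|x(\tau)\|=\|\xi(\tau)\|\le\beta(r_m+\eps,0)+b^* .
\end{equation}
With $\eps=1$, the function $\Phi(r_j)=\max\{R_1,\beta(R_1,0)+b^*\}$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Choose $T>0$ with $\beta(R,T)\le\eps/2$. Let $K>0$ be a Lipschitz constant on the ball of radius $R+\beta(R,0)+b^*$ that also bounds $\|F(\cdot,0,0)\|$. Choose $h\le1$ with $Kh(R+1)e^{4K(T+1)}\le\eps/2$. Let $j$ be the last index with $t_j\le t-T$, so that $j\ge m$ and $T\le t-t_j\le T+1$. The solution of~\eqref{eq:ct} from $x_j$ satisfies $\|\xi(t)\|\le b^*+\eps/2$. Now apply~\eqref{eq:close} with $d=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(i) Quiet indices satisfy $r_j\le b+r_0$. By Proposition~\ref{prop:excursion} the run stays in $\B_{\Phi(b+r_0)}$, and by Lemma~\ref{lem:count}(ii) it is complete. If $\sigma_k$ is bounded, there are finitely many alarms and $\rho_k\to b$, so $\limsup r_k\le b$. Otherwise $h_k\to0$, and Lemma~\ref{lem:fast} gives $\limsup r_k\le b^*$.

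To prove GUUB, let $r_0\le r$ and $\eps>0$. Take $h,T$ from Lemma~\ref{lem:fast} with $R=\Phi(b+r)$, and put $S=1/(\mu h)+\bar h+T$. Let $t\in[t_k,t_{k+1}]$ with $t\ge S+2\bar h$.

If $\sigma_k\ge S$, let $m$ be the first index with $\sigma_m\ge1/(\mu h)$. Then $h_i\le h$ for $i\ge m$, and $t_k-t_m\ge\sigma_k-\sigma_m\ge T$. Hence $\|x(t)\|\le b^*+\eps$. If $\sigma_k<S$, Lemma~\ref{lem:count}(iii) shows that the last quiet index $j\le k$ satisfies
\[
r_j\le b+re^{-(t-S-2\bar h)/(1+S)} .
\]
Consequently there is $T_1(r,\eps)$ such that
\begin{equation}\label{eq:alternative}
t\ge T_1(r,\eps)\quad\Longrightarrow\quad\|x(t)\|\le b^*+\eps\ \text{ or }\ r_j\le b+\eps .
\end{equation}
By Proposition~\ref{prop:excursion}, $\max\{b^*+1,\Phi(b+1)\}$ is an ultimate bound. It does not depend on $r$.

(ii) and (iii) Lemma~\ref{lem:fast} with $\eps=b-b^*$ gives $h^*(R)>0$. Let $h$ be any $R$-admissible number, with settling time $T$. Suppose that there is a first index $m$ with $\sigma_m\ge1/(\mu h)$. Then $\sigma_m\le1/(\mu h)+\bar h$, and $h_i\le h$ for $i\ge m$. Every index with $t_k\ge t_m+T$ satisfies $r_k\le b\le\rho_k$ and is quiet. Whether or not $m$ exists, we conclude that
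\[
\sigma_k\le S':=\frac1{\mu h}+T+2\bar h\qquad\text{for all }k .
\]
Part (ii) follows from Lemma~\ref{lem:count}(i), with $c=1/(1+S')$. Inserting the bound in~\eqref{eq:quiet} gives~\eqref{eq:optimal}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iss}]
Assumption~\ref{as:guub} holds with $\beta\in\mathcal{KL}$ and $b^*=\gamma(\|w\|_\infty)$. Completeness and the bound on $\limsup r_k$ follow from Theorem~\ref{thm:global}(i).

Let $\alpha(r)$ be the supremum of $\|x\|$ over all intervals $[t_j,t_{k+1}]$ as in Proposition~\ref{prop:excursion} with $r_j\le r$ and $\|w\|_\infty\le r$. It is finite and nondecreasing. We show that $\alpha(r)\to0$ as $r\to0$. Given $\eps\in(0,1]$, take $\theta^*$ and $m$ as in the proof of the proposition, with the constant $L$ for $\|w\|_\infty\le1$. Since $\Lambda\ge1$, we have $t_m-t_j\le\bar h+\theta^*+1$. For small $r$, \eqref{eq:grow} with $d=r$ and a first-exit argument keep the state in $\B_\eps$ on $[t_j,t_m]$. After $t_m$, \eqref{eq:shadow} bounds it by $\beta(2\eps,0)+\gamma(r)$. As $\eps$ is arbitrary, $\alpha(r)\to0$.

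Choose $\tilde\gamma\in\mathcal K_\infty$ with $\tilde\gamma\ge\max\{\alpha,\gamma\}$. Let $\omega(r,t)$ be the supremum of $(\|x(\tau)\|-\tilde\gamma(\|w\|_\infty))_+$ over $\tau\ge t$ and all runs with $r_0\le r$. Every run satisfies $\|x\|\le\alpha(\max\{r_0,\|w\|_\infty\})$. Hence only runs with $\|w\|_\infty\le r$ contribute, and $\omega(r,t)\le\alpha(r)$.

For these runs, the numbers $h,T$ of Lemma~\ref{lem:fast} can be chosen in common, because its proof uses $b^*$ only through an upper bound. So~\eqref{eq:alternative} holds with a common $T_1$, and it gives $\omega(r,t)\le\max\{\eps,\alpha(\eps)\}$ for $t\ge T_1(r,\eps)$. The function $\omega$ is thus nondecreasing in $r$, nonincreasing in $t$, and tends to zero as $r\to0$ and as $t\to\infty$. Such a function has a majorant $\tilde\beta\in\mathcal{KL}$, which proves the ISS estimate.

Finally, let $w=0$ and assume local exponential stability. The solutions of~\eqref{eq:ct} from $\D=\B_{\alpha(r)}$ are uniformly bounded and reach the region of exponential stability within a common time. Until then their norm grows at most by a fixed factor, by the Lipschitz condition. So~\eqref{eq:exp} holds on $\D$ with $b=0$. The runs with $r_0\le r$ stay in $\D$, and Theorem~\ref{thm:local} applies.
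\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
\emph{Step 1: a family of loops.} Let $\ell\ge1$, and let $P\subset[5,\infty)$ be nonempty. Put
\[
\chi(v)=\min\{1,v_+\},\qquad\phi(u)=\min\{1,\operatorname{dist}(u,P)\},\qquad g(p)=\ell\int_{p-1}^p\Lambda(v)\,dv\quad(p\ge2),
\]
and $g(p)=g(2)$ for $p<2$. Consider the plant with state $x=(p,z)$ and feedback $\kappa(x)=p$ given by
\begin{equation}\label{eq:counter}
\begin{aligned}
\dot p&=-\min\{p,1\}+2\chi(p-3)\chi(1-z),\\
\dot z&=-\chi(2-p)\big(\chi(z)-\chi(-z)\big)+\chi(p-2)\big(g(p)\chi(|z|)+\phi(u)\big).
\end{aligned}
\end{equation}
For $p\ge2$ we have $\ell\Lambda(p-1)\le g(p)\le\ell\Lambda(p)$, and $0\le g'(p)\le\ell\Lambda(p)$ almost everywhere. So Assumption~\ref{as:growth} holds. For every input, $|\dot p|\le|p|+2$ and $|\dot z|\le2+g(p)$. So solutions exist for all positive times, and Assumption~\ref{as:hold} holds for every constant $H$. Put $G(p)=\int_5^pg$. We claim that the loop belongs to $\mathcal C(\Lambda)$ if
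\begin{equation}\label{eq:diverge}
\int_5^\infty\phi(p)e^{G(p)}\,dp=\infty .
\end{equation}

Near the origin the closed loop is $\dot\xi=-\xi$. The half-plane $p\le3$ is forward invariant. In it $p\to0$, and once $p\le1$ we also get $z\to0$. It remains to exclude a solution of~\eqref{eq:ct} with $p>3$ at all times. Along such a solution,
\[
\dot z=g(p)\chi(|z|)+\phi(p)\ge\chi(|z|).
\]
If $z$ is ever positive, it eventually exceeds $1$, and then $\dot p=-1$ forever, which is impossible. So $z\le0$ at all times. If $p\le4$ at all times, then $\dot z\ge\phi(p)=1$, which is also impossible. Hence $p>4$ at some time, and $\dot p=1$ from then on.

The nonnegative function $\zeta=-z$ satisfies $\dot\zeta\le-\chi(\zeta)$, so eventually $\zeta\le1$. With $p$ as the independent variable we then have
\[
\frac d{dp}\big(\zeta e^{G(p)}\big)=-\phi(p)e^{G(p)} .
\]
By~\eqref{eq:diverge}, $\zeta$ becomes negative. This contradiction proves the claim.

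\emph{Step 2: proof of (i).} Let $t_k$ be the instants that the sampler selects on the ramp, and take $P=\{5+t_k:k\ge0\}$. Since $\phi(5+t_k)=0$, induction on $k$ shows that the run of~\eqref{eq:counter} from $(5,0)$ follows the ramp, with these same instants. This run is either incomplete or unbounded. The loop is therefore not in $\mathcal C(\Lambda)$, and the integral in~\eqref{eq:diverge} is finite for every $\ell\ge1$. In particular $P$ is unbounded, so $t_k\to\infty$ and each $\mathcal N(T)$ is finite.

The instants cut $[T,T+1]$ into at most $\mathcal N(T)+1$ pieces, with lengths $l_i$ summing to one. On each piece, $\phi(5+t)$ is at least the distance from $t$ to the nearer endpoint. By the Cauchy--Schwarz inequality,
\[
\int_T^{T+1}\phi(5+t)\,dt\ge\frac14\sum_il_i^2\ge\frac1{4(1+\mathcal N(T))}.
\]
Also $G(5+T)\ge\ell\int_0^T\Lambda$. Hence
\[
\sum_{T\ge0}\frac{\exp\big(\ell\int_0^T\Lambda\big)}{1+\mathcal N(T)}<\infty .
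\]
So $\ln(1+\mathcal N(T))\ge\ell\int_0^T\Lambda$ for all large $T$. As $\ell$ is arbitrary, (i) follows.

\emph{Step 3: proof of (ii).} If $\Lambda^*$ exists, use~\eqref{eq:quiet}--\eqref{eq:alarm} with $\Lambda^*$ and $H\equiv1$. Every loop in question satisfies Assumptions~\ref{as:growth} and~\ref{as:hold}. It satisfies Assumption~\ref{as:guub} with $b^*=0$, because global asymptotic stability of a time-invariant system implies a $\mathcal{KL}$ estimate~\cite{Kh}. Theorem~\ref{thm:global}(i) applies.

Conversely, let one sampler serve all the classes. The sequence $\mathcal N$ depends only on the sampler. For each $\Lambda\in\mathcal G$ and all large integers $T$, part (i) gives
\[
\Lambda(T-1)\le\int_0^T\Lambda\le\ln(1+\mathcal N(T)).
\]
So $\Lambda^*(r)=1+\max_{T\le r+2}\ln(1+\mathcal N(T))$ has the required property. The last assertion holds because no $\Lambda^*$ dominates the growth function $(1+r)\Lambda^*(r)$ up to a constant.
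\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
Let $\Gamma(t)=e^{Jt}(b',0)^\top$. With $w=\Gamma$ and $x_0=\Gamma(0)$, the system $\dot x=(J-I)x+w$ has the solution $x=\Gamma$. Suppose that the instants $t_k$ selected on this run satisfy $h_k\ge h>0$. Define
\[
F(t,x,y)=(J-I)x+e^{J(t-t_k)}y,\qquad t\in[t_k,t_{k+1}).
\]
Since $e^{J(t-t_k)}\Gamma(t_k)=\Gamma(t)$, the run of this loop from $\Gamma(0)$ is again $\Gamma$, with the same instants. Thus $r_k=b'>b$ for all $k$.

The corresponding continuous-time loop satisfies
\[
\frac d{dt}\|\xi\|=-\big(1-\cos(t-t_k)\big)\|\xi\| .
\]
Every window of length $2h$ contains an interval of length $h$ with no sampling instant in its interior. On that interval the integral of $1-\cos(t-t_k)$ is at least $h-2|\sin(h/2)|>0$. The loop is therefore uniformly exponentially stable, which contradicts the hypothesis.
\end{proof}

\end{document}
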